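# Rescaled Selective Classifier Ensemble: Matching Every Member at Every Coverage up to Any Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of selective classifiers work well in practice, but the selective risk is non-convex, so Jensen's inequality does not explain why. We prove a guarantee that needs no assumption on the data or the members, provided that the scale on which the members are averaged may depend on the task. For every distribution, every number of classes, every finite set of selective classifiers and every $\varepsilon>0$, there are monotone rescalings of the members' confidences and a link function with the following property. The resulting ensemble, with maximum probability as confidence and random tie-breaking, has selective risk at most $\varepsilon$ above that of the best member at every coverage, including coverage 1. The bound improves by a nonnegative ambiguity term, and the tolerance can be removed when the confidences take finitely many values. The proof is a fixed-point argument, and the link is the gradient of a convex function. With three or more classes, softmax-type links provably do not suffice. A second form of the ensemble, which averages confidences, can be learned to tolerance $\varepsilon/\phi$ at coverage $\phi$. Its sample size does not depend on the number of classes, and its running time is polynomial for fixed $\varepsilon$.

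## 1 Introduction

A classifier that may abstain is judged by its risk-coverage curve, which records the error rate on the accepted inputs against the fraction accepted. A deployed model should be good along the whole curve, because the required coverage is often unknown at training time. Different models tend to win at different coverages, so it is natural to combine them.

The paper *Selective Classifier Ensemble* (SCE) studies this question. Its experiments show that averaging usually lowers the entire curve. Its theorem covers an unspecified interval $(0,\phi_0)$ of coverages. It treats one kind of member and needs three assumptions, together with an idealized set of inputs on which all members coincide. SCE leaves open the case of coverage 1, the removal of the idealization, and the analysis of other kinds of members. It also points to the underlying obstacle: the error-ambiguity decomposition that explains ensembles in regression has no simple counterpart for non-convex metrics.

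Plain averaging can do harm, so something has to be given up. We give up the fixed scale of averaging and keep the data and the members arbitrary. The contributions are as follows.

- **Every member, every coverage.** For any task and any $\varepsilon>0$, some task-dependent rescaled ensemble, with maximum probability as confidence and random tie-breaking, satisfies
$$\text{ensemble risk}\ \le\ \text{member risk}-\text{ambiguity}+\varepsilon$$
for all members and coverages at once. For finite-valued confidences, some such ensemble is nowhere worse than any member (Theorem 2).
- **A multiclass fixed-point principle.** The proof constructs the link as the gradient of a convex function (Proposition 1). This step was known for two classes. For three or more classes, the links used in practice can fail by a constant under every rescaling (Proposition 4).
- **Learning.** An ensemble with deterministic labels and averaged confidences can be learned from $\tilde O(\varepsilon^{-2}\log M+\varepsilon^{-5/2})$ labeled examples, where $M$ is the number of members. Its tolerance at coverage $\phi$ is $\varepsilon/\phi$, and its running time is exponential in $\tilde O(\varepsilon^{-1/2})$ (Theorem 5).

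## 2 Problem Formulation of Selective Classification

Let $(X,Y)$ be a random input and label with $Y\in\{1,\dots,K\}$. Write $\Delta\subset\mathbb R^K$ for the probability simplex, $e_k$ for its vertices, and $\|\cdot\|$ for the Euclidean norm. All functions are measurable.

A *selective classifier* is a classifier $f$ with a real confidence score $\kappa$. For a *coverage* $\phi\in(0,1]$, its *selective function* is
$$g^\phi=\mathbb I\{\kappa>\tau_\phi\}+\rho_\phi\,\mathbb I\{\kappa=\tau_\phi\},$$
where the threshold $\tau_\phi$ and the probability $\rho_\phi\in[0,1]$ are chosen so that $\mathbb E g^\phi=\phi$. Thus ties in confidence are broken at random. We set $g^1=1$ and $g^0=0$. The *correct mass* and the *selective risk* are
$$H(\phi)=\mathbb E\big[g^\phi\,\mathbb I\{f(X)=Y\}\big],\qquad R(\phi)=1-H(\phi)/\phi .$$
The function $g^\phi$ is nondecreasing in $\kappa$, and $\mathbb E|g^\phi-g^{\phi'}|=|\phi-\phi'|$. Hence $H$ is nondecreasing and 1-Lipschitz.

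When $\kappa\in[0,1]$, we also use the *claimed mass*
$$Q(\phi)=\mathbb E[\kappa g^\phi]=\max\{\mathbb E[\kappa g]:\ 0\le g\le1,\ \mathbb Eg=\phi\}. \tag{1}$$
The second equality is the Neyman–Pearson lemma, and it shows that $Q$ is concave.

## 3 Related Work

### 3.1 Selective Classification

We follow the setting of Geifman & El-Yaniv (2017). Softmax Response (SR) uses the maximum predicted probability as confidence, while other methods train a separate score. SCE calls these *implicit* and *explicit* selective functions. The guarantees for averaging in SCE and in Ding et al. (2023) concern low coverage and rest on assumptions about the inputs where members differ.

### 3.2 Ensembles and Convexity

Krogh & Vedelsby (1994) proved the error-ambiguity decomposition for squared loss. Neyman & Roughgarden (2021) and Wood et al. (2023) match a proper loss with an averaging rule that improves that particular loss. Mattei & Garreau (2025) tie the monotone benefit of averaging to convexity. Theisen et al. (2023) show that majority voting does not hurt accuracy under a competence assumption. We need a single averaging rule for a continuum of non-convex objectives.

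### 3.3 Omniprediction

An omnipredictor competes with a class of models under many losses at once (Gopalan et al., 2022). Our final comparison step follows Gopalan et al. (2023), in the one-sided form of Hu et al. (2025). Gibbs & Tibshirani (2025) merge binary predictors across all thresholds, without requiring the result to be a rescaled average. Hu et al. (2026) treat general multiclass losses with a sample size exponential in $K$.

The closest work is Bateni et al. (2026). Answering a question of Hu et al. (2025), they use Brouwer's theorem to show that one monotone single-index model is an omnipredictor for binary labels. The case $K=2$ of Proposition 1 is essentially their result. Their vector-valued theorem allows arbitrary Lipschitz links, and they note that its proof does not give cyclic monotonicity, that is, a convex potential.

We obtain such a potential by making it a variable of the fixed point, instead of fitting the link by regression. For ensembles this matters because a symmetric link with a convex potential cannot reverse the order of the votes.

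## 4 Method

Let $(f_m,\kappa_m)$, $m=1,\dots,M$, be arbitrary selective classifiers. Their selective functions, correct masses and risks are $g_m^\phi$, $H_m$ and $R_m$.

A *rescaling* is a nondecreasing function $\psi_m:\mathbb R\to[0,\infty]$ such that $\psi_m(\kappa_m(X))$ is almost surely finite.

A *link* is a map $\sigma=\nabla F:\mathbb R^K\to\Delta$, where $F$ is convex and continuously differentiable. Softmax is an example. A link is *symmetric* if it commutes with permutations of the classes. A symmetric link preserves order: $s_k\ge s_l$ implies $\sigma_k(s)\ge\sigma_l(s)$. To see this, apply the monotonicity of $\nabla F$ to $s$ and to $s$ with coordinates $k,l$ exchanged.

The *rescaled SR ensemble* averages the rescaled votes and applies a symmetric link:
$$S(x)=\frac1M\sum_{m=1}^M\psi_m(\kappa_m(x))\,e_{f_m(x)},\qquad q(x)=\sigma(S(x)). \tag{2}$$
It predicts a uniformly random element of $\arg\max_kq_k(x)$, and its confidence is $\kappa_{\rm ens}=\max_kq_k$.

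For $K=2$ and SR members, (2) contains two familiar ensembles. Probability averaging has $\psi(\kappa)=2\kappa-1$, with the projection onto $\Delta$ as link. Logit averaging has $\psi=\operatorname{logit}$, with softmax as link. For larger $K$, (2) reads only each member's label and confidence. The plain SR ensemble can always be added as one more member.

The *rescaled explicit ensemble* uses two families of rescalings $w_m,\psi_m$ and a nondecreasing function $u$:
$$f_{\rm ens}=\arg\max_k\sum_{m}w_m(\kappa_m)\,\mathbb I\{f_m=k\},\qquad \kappa_{\rm ens}=u\Big(\frac1M\sum_m\psi_m(\kappa_m)\Big). \tag{3}$$

An unrestricted function of all the members' outputs could trivially match every member, by computing the conditional law of $Y$. The question is whether monotone averages such as (2) and (3) are enough.

## 5 Theoretical Analysis of the Rescaled Ensemble

### 5.1 Assumptions

The members may be dependent, miscalibrated and of unequal quality, and the distribution is arbitrary. The rescalings and the link may depend on that distribution. For a randomization-based ensemble, the training seeds can be included in $X$. Risk and coverage are then averaged over seeds, and the rescalings do not depend on the seeds drawn.

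Some departure from plain averaging is necessary. Take three binary members, each putting probability $0.9$ on its label. With probability $1/2$ all three are right. Otherwise exactly one, chosen uniformly, is right. Each member has error $1/3$, while the plain SR ensemble has error $1/2$. The same example shows that, with one common rescaling, the link must be allowed to create ties.

### 5.2 Analysis Results

The intuition is as follows. We want the ensemble's probabilities to pass two families of tests. First, the ensemble should be at least as accurate as it claims, at every coverage. Second, no member should be more accurate than the ensemble predicts for it. Since the ensemble selects the best inputs and labels according to its own probabilities, the two families together rank it above every member.

Give each test a weight. The weights of the first family define the link, and those of the second define the rescalings. For any choice of weights, the weighted sum of the violations is small. At a fixed point, the weights sit on the worst violations, so every violation is small.

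Call $V$ *smooth convex* if it is convex and continuously differentiable on a convex neighborhood of $\Delta$.

**Proposition 1.** *Let $\mathcal S$ be a convex set of maps from inputs to $\mathbb R^K$ that contains $0$. Suppose that every sequence in $\mathcal S$ has a subsequence converging almost surely to an element of $\mathcal S$. Let $a_1,a_2,\ldots\in\mathcal S$ be integrable, let $V_1,V_2,\dots$ be smooth convex, and let $L>0$. Then there are $S\in\mathcal S$ and an $L$-Lipschitz link $\sigma$ such that $q=\sigma(S(X))$ satisfies*
$$\mathbb E\langle e_Y-q,\nabla V_i(q)\rangle\ge0\quad\text{for all } i, \tag{4}$$
$$\mathbb E\langle e_Y-q,a_j(X)\rangle\le\frac1L\,\mathbb E\langle e_Y-q,q\rangle\le\frac1{4L}\quad\text{for all } j. \tag{5}$$
*If every $V_i$ is invariant under permutations of the classes, then $\sigma$ can be taken symmetric.*

For an ensemble (2), let $\tau_\phi$ be its threshold, with $\tau_1=0$. Define its *ambiguity* relative to member $m$ by
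$$A_m(\phi)=\frac1\phi\,\mathbb E\Big[\,|\kappa_{\rm ens}-\tau_\phi|\,\big|g^\phi_{\rm ens}-g^\phi_m\big|+(\kappa_{\rm ens}-q_{f_m})\,g_m^\phi\Big]\ \ge 0 .$$
The first term measures disagreement about which inputs to accept, and the second measures disagreement about labels. Once the ensemble is given, neither involves $Y$.

**Theorem 2.** *Fix any distribution, any $K\ge2$, any $M$ selective classifiers, and any $\varepsilon>0$.*

*(a) There is a rescaled SR ensemble such that, for all $m$ and all $\phi\in(0,1]$,*
$$R_{\rm ens}(\phi)\ \le\ 1-\frac{Q_{\rm ens}(\phi)}{\phi}\ \le\ R_m(\phi)-A_m(\phi)+\varepsilon . \tag{6}$$

*(b) If the $\kappa_m(X)$ are identically distributed, there is a rescaled SR ensemble with $\psi_1=\dots=\psi_M$ for which (6) holds with its right-hand side averaged over $m$.*

*(c) If every $\kappa_m$ takes finitely many values, there is a rescaled SR ensemble with*
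$$R_{\rm ens}(\phi)\le\min_mR_m(\phi)\qquad\text{for all }\phi\in(0,1].$$

The first inequality in (6) says that the ensemble is not overconfident at any coverage. The second is an error-ambiguity inequality for selective risk. At $\phi=1$ it concerns standard classification.

Part (b) applies to randomization-based ensembles, whose members all have the same curve once seeds are averaged. Part (c) applies to any finite test set and to confidences stored with finite precision.

The next statement gives a gain that can be read from the members alone.

**Corollary 3.** *The ensemble of Theorem 2(a) satisfies the following for all $m,m'$ and $\phi$. With $d=\frac12\mathbb E|g_m^\phi-g_{m'}^\phi|$,*
$$H_{\rm ens}(\phi-d)+H_{\rm ens}(\phi+d)\ \ge\ H_m(\phi)+H_{m'}(\phi)-2\varepsilon .$$

Suppose that two members share a strictly concave $H$ and accept different inputs at coverage $\phi$. Then, for small enough $\varepsilon$, the ensemble is strictly better than both at coverage $\phi-d$ or $\phi+d$.

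### 5.3 Softmax-Type Links Do Not Suffice

Call a map $\sigma:\mathbb R^K\to\Delta$ *competitive* if each $\sigma_k$ is nondecreasing in $s_k$ and nonincreasing in the other coordinates. Examples are softmax at any temperature, the projection onto $\Delta$, and normalization after a positive increasing function of each coordinate. For $K=2$, every link is competitive.

**Proposition 4.** *For every $K\ge3$ there are a distribution and two members, with finite-valued confidences, such that the following holds. For all rescalings and every competitive $\sigma$, the ensemble (2) has $R_{\rm ens}(\phi)\ge\min_mR_m(\phi)+1/60$ at some coverage $\phi$.*

So a successful multiclass link must sometimes become more confident in the leading class when a rival class receives a vote. This has no binary counterpart.

### 5.4 Explicit Ensembles and Learning

**Theorem 5.** *Fix any distribution and any $M$ selective classifiers.*

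*(a) If every $\kappa_m$ takes finitely many values, there is an ensemble (3), with a unique maximizing label at every input, such that $R_{\rm ens}(\phi)\le\min_mR_m(\phi)$ for all $\phi\in(0,1]$.*

*(b) For arbitrary confidences and $\varepsilon,\delta\in(0,1/2)$, an algorithm takes*
$$n=O\big(\varepsilon^{-2}\log(M/\delta)+\varepsilon^{-5/2}\log(1/\varepsilon)\big)$$
*independent labeled examples and returns an ensemble (3) that uses $O(\varepsilon^{-1/2})$ members. With probability at least $1-\delta$,*
$$R_{\rm ens}(\phi)\le\min_mR_m(\phi)+\varepsilon/\phi\qquad\text{for all }\phi\in(0,1].$$
*Given the members' outputs, it runs in time $\operatorname{poly}(M,n)+n^{O(1/\sqrt\varepsilon)}$.*

## 6 Discussion

Our results concern a scale fitted to the task. They do not say that plain probability averaging always works, and the example of Section 5.1 shows that it does not. We report no experiments.

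Three questions remain. We do not know whether the tolerance can be removed for continuous confidences. Theorem 2 is an existence theorem, and our learning guarantee covers only the form (3). Finally, that algorithm is not polynomial in $1/\varepsilon$.

## 7 Conclusion

Non-convexity of the selective risk does not prevent an assumption-free guarantee for averaging. On a task-dependent monotone scale, an ensemble with maximum probability as confidence and random tie-breaking matches its best member at every coverage. This holds up to any tolerance in general, and exactly for finite-valued confidences.

## A Proofs

Section A.1 proves the fixed-point principle. Section A.2 chooses its tests so that they control risk-coverage curves. Section A.3 gives the counterexample, and Section A.4 treats explicit ensembles.

### A.1 Proof of Proposition 1

**Step 1: a finite family of predictors.** Fix an integer $n\ge1$. Let
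$$\Lambda=\Big\{\lambda\in\mathbb R_+^n:\sum_j\lambda_j\le1\Big\},\qquad\Omega=[0,n]^n .$$
For $\lambda\in\Lambda$, put $S_\lambda=\sum_{j\le n}\lambda_ja_j\in\mathcal S$. For $\omega\in\Omega$, put
$$G_\omega(p)=\frac{\|p\|^2}{2L}+\sum_{i\le n}\omega_iV_i(p),\qquad F_\omega(s)=\max_{p\in\Delta}\{\langle p,s\rangle-G_\omega(p)\}.$$

The maximizer $\sigma_\omega(s)$ is unique by strong convexity. It is therefore continuous in $(s,\omega)$, and it equals $\nabla F_\omega(s)$ by Danskin's theorem. Its optimality condition is
$$\big\langle y-\sigma_\omega(s),\ s-\nabla G_\omega(\sigma_\omega(s))\big\rangle\le0\qquad\text{for all }y\in\Delta. \tag{7}$$
Adding (7) at $s$ with $y=\sigma_\omega(s')$ to (7) at $s'$ with $y=\sigma_\omega(s)$ gives
$$\|\sigma_\omega(s)-\sigma_\omega(s')\|^2/L\le\langle\sigma_\omega(s)-\sigma_\omega(s'),s-s'\rangle .$$
So $\sigma_\omega$ is an $L$-Lipschitz link. It is symmetric if the $V_i$ are permutation invariant.

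**Step 2: the weighted violations are small.** With $q=\sigma_\omega(S_\lambda(X))$, define
$$b_j=\mathbb E\langle e_Y-q,a_j\rangle,\qquad c_i=\mathbb E\langle e_Y-q,\nabla V_i(q)\rangle,\qquad c_0=\mathbb E\langle e_Y-q,q\rangle .$$
These are continuous in $(\lambda,\omega)$ by dominated convergence. Also $c_0\le1/4$, because $\langle e_Y-q,q\rangle\le q_Y-q_Y^2$. Taking $y=e_Y$ in (7) and then expectations gives
$$\sum_{j=1}^n\lambda_jb_j-\sum_{i=1}^n\omega_ic_i\le c_0/L\qquad\text{for every }(\lambda,\omega). \tag{8}$$

**Step 3: the fixed point.** Write $b=(b_1,\dots,b_n)$ and $c=(c_1,\dots,c_n)$, and let $\Pi$ denote Euclidean projection. By Brouwer's theorem, the continuous map
$$(\lambda,\omega)\mapsto\big(\Pi_\Lambda(\lambda+b),\ \Pi_\Omega(\omega-c)\big)$$
has a fixed point in $\Lambda\times\Omega$. This is the standard device for proving the existence of market equilibria, with (8) in the role of Walras' law.

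At the fixed point, $\lambda$ maximizes $\langle\cdot,b\rangle$ over $\Lambda$, and $\omega$ minimizes $\langle\cdot,c\rangle$ over $\Omega$. Thus (8) becomes
$$\max\{0,b_1,\dots,b_n\}+n\sum_{i=1}^n\max\{0,-c_i\}\ \le\ c_0/L\ \le\ \frac1{4L}.$$
In particular, $b_j\le c_0/L$ and $c_i\ge-1/(4Ln)$ for $1\le i,j\le n$.

**Step 4: the limit.** Let $S^{(n)}$ and $\sigma^{(n)}=\nabla F^{(n)}$ be the objects from Step 3, normalized by $F^{(n)}(0)=0$. The links are uniformly bounded and $L$-Lipschitz. By the Arzelà–Ascoli theorem and the hypothesis on $\mathcal S$, along a subsequence $\sigma^{(n)}\to\sigma$ locally uniformly and $S^{(n)}\to S\in\mathcal S$ almost surely.

The potentials $F^{(n)}(s)=\int_0^1\langle\sigma^{(n)}(ts),s\rangle\,dt$ then converge to a convex function with gradient $\sigma$. So $\sigma$ is an $L$-Lipschitz link, and symmetry is preserved. Moreover, $\sigma^{(n)}(S^{(n)})\to\sigma(S)$ almost surely. Dominated convergence, for each fixed $i$ and $j$, gives (4) and (5). $\square$

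### A.2 Proofs of Theorem 2 and Corollary 3

**Step 1: the tests.** Let $\mathcal S$ be the set of vote maps $S$ in (2) with $\frac1M\sum_m\mathbb E\psi_m(\kappa_m)\le1$. It is convex and contains $0$.

Helly's selection theorem, applied to $\psi_m/(1+\psi_m)$, shows that any sequence of rescalings has a pointwise convergent subsequence with nondecreasing limit. Fatou's lemma preserves the constraint, so the limit is almost surely finite. Hence $\mathcal S$ meets the hypothesis of Proposition 1.

For the $a_j$, take the maps
$$a_{m,\phi}=g_m^\phi\,e_{f_m}/\phi,\qquad 1\le m\le M,\quad\phi\in(0,1]\cap\mathbb Q .$$
Each lies in $\mathcal S$: take $\psi_m(\kappa_m)=Mg_m^\phi/\phi$ and the other rescalings zero. For the $V_i$, take
$$V_{\theta,\beta}(p)=\frac1\beta\log\Big(e^{\beta\theta}+\sum_ke^{\beta p_k}\Big),\qquad\theta\in\mathbb Q,\quad\beta\in\{1,2,\dots\}.$$
These are smooth convex and permutation invariant. Proposition 1 with $L=1/(4\varepsilon)$ yields a rescaled SR ensemble.

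**Step 2: the ensemble is not overconfident.** Let $v(q)$ be the uniform distribution on $\arg\max_kq_k$. Then $Z=\langle e_Y,v(q)\rangle$ is the conditional probability that the ensemble is right, and $\langle q,v(q)\rangle=\kappa_{\rm ens}$.

By continuity, (4) holds for $V_{\theta,\beta}$ with every real $\theta$. The gradient $\nabla V_{\theta,\beta}$ is bounded uniformly in $\theta$ and $\beta$. If $\kappa_{\rm ens}\ne\theta$, then
$$\nabla V_{\theta,\beta}(q)\to v(q)\,\mathbb I\{\kappa_{\rm ens}>\theta\}\qquad\text{as }\beta\to\infty .$$
So for every $\theta$ that is not an atom of $\kappa_{\rm ens}$,
$$\mathbb E\big[(Z-\kappa_{\rm ens})\,\mathbb I\{\kappa_{\rm ens}>\theta\}\big]\ge0 .$$
Such $\theta$ are dense. Approaching an arbitrary threshold from above and from below gives the same inequality at every threshold, with either $>$ or $\ge$ in the indicator. Since $g^\phi_{\rm ens}$ is a convex combination of two such indicators,
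$$H_{\rm ens}(\phi)\ge Q_{\rm ens}(\phi)\qquad\text{for all }\phi. \tag{9}$$

**Step 3: no member exceeds its predicted accuracy.** Inequality (5) for $a_{m,\phi}$ reads
$$H_m(\phi)\le\mathbb E[q_{f_m}g_m^\phi]+\varepsilon\phi . \tag{10}$$
Both sides are continuous in $\phi$, so (10) holds for all $\phi\in(0,1]$.

**Step 4: proof of (a).** The two selective functions have the same mean, so
$$Q_{\rm ens}(\phi)-\mathbb E[q_{f_m}g_m^\phi]=\mathbb E\big[(\kappa_{\rm ens}-\tau_\phi)(g^\phi_{\rm ens}-g_m^\phi)\big]+\mathbb E\big[(\kappa_{\rm ens}-q_{f_m})g_m^\phi\big].$$
We have $g^\phi_{\rm ens}=1$ above the threshold and $g^\phi_{\rm ens}=0$ below it. Hence the two factors in the first expectation never have opposite signs, and the right-hand side equals $\phi A_m(\phi)$. Combining this with (9) and (10), and dividing by $\phi$, gives (6).

**Step 5: proof of (b).** Restrict $\mathcal S$ to a common rescaling. The argument of Step 1 still applies. Because the confidences are identically distributed, $g_m^\phi$ can be taken to be the same function of $\kappa_m$ for every $m$. Hence $\frac1M\sum_ma_{m,\phi}$ lies in the restricted set. Using these maps as the $a_j$ gives (10) averaged over $m$. The rest is unchanged.

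**Step 6: proof of (c).** The tuple $(f_m,\kappa_m)_{m\le M}$ takes finitely many values. The curve $R_{\rm ens}$ is determined by the set $\arg\max_kq_k$ at each value and by the weak order that $\kappa_{\rm ens}$ induces on the values. So only finitely many curves are possible.

Apply (a) with $\varepsilon=1,\frac12,\frac13,\dots$. One curve occurs infinitely often. It lies below $\min_mR_m+\varepsilon$ for arbitrarily small $\varepsilon$, and hence below $\min_mR_m$. $\square$

**Proof of Corollary 3.** Write $g=g_m^\phi$ and $g'=g_{m'}^\phi$. The functions $\min(g,g')$ and $\max(g,g')$ have means $\phi-d$ and $\phi+d$, and their sum is $g+g'$. By (10), the bound $q_k\le\kappa_{\rm ens}$, and (1),
$$H_m(\phi)+H_{m'}(\phi)-2\varepsilon\le\mathbb E[\kappa_{\rm ens}(g+g')]\le Q_{\rm ens}(\phi-d)+Q_{\rm ens}(\phi+d).$$
Now apply (9). $\square$

### A.3 Proof of Proposition 4

There are two inputs, $x_1$ and $x_2$, with probabilities $1/6$ and $5/6$.

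- At $x_1$, the label is $1$ with probability $3/5$ and $2$ with probability $2/5$. Member 1 predicts $1$ and member 2 predicts $2$.
- At $x_2$, the label is uniform on the $K$ classes, and both members predict $1$.

Member 1 has constant confidence. Member 2 is more confident at $x_1$ than at $x_2$. For any rescalings,
$$S(x_1)=(a,b,0,\dots,0),\qquad S(x_2)=(a+b',0,\dots,0),\qquad a,b,b'\ge0 .$$
Every prediction at $x_2$ has accuracy $1/K$.

Suppose first that $\arg\max_kq_k(x_1)\neq\{1\}$. Then the ensemble predicts $1$ at $x_1$ with probability at most $1/2$, so its accuracy there is at most $1/2$. At coverage 1 it loses at least $\frac16(\frac35-\frac12)=\frac1{60}$ to member 1.

Suppose instead that $\arg\max_kq_k(x_1)=\{1\}$. Since $\sigma$ is competitive,
$$\kappa_{\rm ens}(x_1)=\sigma_1(S(x_1))\le\sigma_1(S(x_2))\le\kappa_{\rm ens}(x_2).$$
So $x_1$ makes up at most $1/6$ of the accepted mass at any coverage. The ensemble's selective accuracy is therefore at most $\frac16\cdot\frac35+\frac56\cdot\frac13=\frac{17}{45}$. At coverage $1/6$, member 2 has selective accuracy $\frac25=\frac{18}{45}$. The gap is at least $\frac1{45}>\frac1{60}$. $\square$

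### A.4 Proof of Theorem 5

A *rule* $r=(m,T)$ consists of a member and an upward-closed set $T\subseteq\mathbb R$, possibly empty or all of $\mathbb R$. It is *awake* when $\kappa_m\in T$, and $I_r$ denotes the indicator of this event. Its *point* is
$$(\phi_r,h_r)=\big(\mathbb EI_r,\ \mathbb E[I_r\,\mathbb I\{f_m=Y\}]\big).$$
Every $(\phi,H_m(\phi))$ is the point of a mixture of two rules.

The *hull* of a set of rules is the least concave majorant of their points and $(0,0)$. It is the analogue of the ROC convex hull of Provost & Fawcett (2001), who attain that hull by switching between classifiers. The next lemma attains it with a single ensemble.

**Lemma 6.** *Take any distribution and any $N$ rules, one of which has $T=\mathbb R$. There are an ordering of the rules, weights $\lambda_r\ge0$ and a nondecreasing $u$ with the following property. If $f$ follows the first awake rule and $\kappa=u(\sum_r\lambda_rI_r)$, then the correct mass of $(f,\kappa)$ lies on or above the hull at every coverage. This selective classifier has the form (3).*

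*Proof.* Choose the ordering that maximizes the accuracy of $f$, and put $Z=\mathbb I\{f(X)=Y\}$. Moving rule $r$ to the front replaces $f$ by that rule's label where $r$ is awake, and changes nothing elsewhere. Maximality therefore gives $\mathbb E[ZI_r]\ge h_r$ for every $r$. This is the prepending argument of Tosh & Hsu (2022).

Apply Proposition 1 with two classes and the label vector $(Z,1-Z)$. Let $\mathcal S$ be the convex hull of $0$ and the maps $I_re_1$, and use these maps as the $a_j$. As the $V_i$, use $\beta^{-1}\log(1+e^{\beta(p_1-\theta)})$ for rational $\theta$ and positive integers $\beta$.

Set $\kappa=q_1=u(\sum_r\lambda_rI_r)$, where $u(s)=\sigma_1(s,0)$. The function $u$ is nondecreasing because the potential is convex. The limit argument in Step 2 of Section A.2 gives $H\ge Q$. By (1) and (5),
$$Q(\phi_r)\ge\mathbb E[\kappa I_r]\ge h_r-\frac1{4L}.$$
Since $Q$ is concave and $Q(0)=0$, the curve $H$ lies above the hull minus $1/(4L)$. With $f$ fixed, $H$ depends only on the weak order that $\kappa$ induces on the vectors $(I_r)_r\in\{0,1\}^N$. Letting $L\to\infty$ as in Step 6 of Section A.2 removes the error.

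Finally, give the rule in position $i$ the weight $2^{-i}$. The first awake rule outweighs all later rules together, so its label is the unique winner of the weighted vote. Grouping the rules by member gives nondecreasing $w_m$ and $\psi_m$ as in (3). $\square$

**Proof of (a).** There are only finitely many distinct rules. Apply Lemma 6 to all of them. $\square$

**Proof of (b).** We use the standard uniform convergence bound: for a class of events of VC dimension $D$, a sample of size $O((D+\log(1/\delta))/\varepsilon^2)$ estimates all their probabilities within $\varepsilon$, with probability at least $1-\delta$. Split the sample into two parts.

*Selecting the rules.* The events that define the points of one member's rules form two chains. Hence $O(\varepsilon^{-2}\log(M/\delta))$ examples estimate the points of all rules within $\varepsilon$ in each coordinate, with probability at least $1-\delta/2$.

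Let $C$ be the empirical hull. Its slopes lie in $[0,1]$, because $h_r\le\phi_r$ and the largest $h_r$ is attained with $T=\mathbb R$. Put $\gamma=1/\lceil\varepsilon^{-1/2}\rceil$. For each $t\in\{0,\gamma,2\gamma,\dots,1\}$, select the following vertices of $C$:

- the last vertex with coverage at most $t$;
- the first vertex with coverage at least $t$;
- one vertex maximizing $C(\phi)-t\phi$.

Represent the vertex at coverage 1 by a rule with $T=\mathbb R$. This selects $N=O(\varepsilon^{-1/2})$ rules.

Consider the interval between two consecutive selected vertices. If its interior contains a grid point, then $C$ is linear on it. Otherwise its length is at most $\gamma$. The slopes of $C$ on it also differ by at most $\gamma$, since a grid value strictly between two of them would select an interior vertex. So the hull of the selected rules is within $\gamma^2\le\varepsilon$ of $C$.

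*Fitting the ensemble.* Apply Lemma 6 to the selected rules and the empirical distribution of the second part.

Every upper level set of the resulting confidence is a halfspace in $(I_r)_r\in\mathbb R^N$. For a fixed ordering, these events have VC dimension at most $N+1$, and so do their intersections with $\{f=Y\}$. Take a union bound over the $N!$ orderings and the $N$ rules. Then $O(\varepsilon^{-2}(N\log N+\log(1/\delta)))$ examples estimate all these probabilities, and the points of the selected rules, within $\varepsilon$, with probability at least $1-\delta/2$.

*Combining the errors.* Fix $m$ and $\phi$, and write $(\phi,H_m(\phi))$ as the point of a mixture of rules. Evaluate this mixture on the first part of the sample. Replace it by a mixture of selected rules with the same empirical coverage, losing at most $\varepsilon$ in correct mass. Evaluate the new mixture on the population, and then on the second part. Its coverage there is within $3\varepsilon$ of $\phi$, and its correct mass is at least $H_m(\phi)-4\varepsilon$.

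By Lemma 6, the ensemble does at least as well on the second part at that coverage. Its selective function is a mixture of two level sets. Returning to the population, we obtain a coverage $\phi'$ with
$$|\phi'-\phi|\le4\varepsilon,\qquad H_{\rm ens}(\phi')\ge H_m(\phi)-5\varepsilon .$$
Since $H_{\rm ens}$ is 1-Lipschitz, $H_{\rm ens}(\phi)\ge H_m(\phi)-9\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/9$ and dividing by $\phi$ proves the bound.

*Running time.* Selection takes polynomial time. For fitting, try all $N!$ orderings and keep the most accurate one on the second part.

The weak orders that $\lambda\ge0$ induces on the sample correspond to the faces of an arrangement of $O(n^2)$ hyperplanes in $\mathbb R^N$. They can be enumerated in time $n^{O(N)}$. For each weak order, choose $u$ to pool adjacent scores along the least concave majorant of the empirical correct-mass curve. The curve of any other pooling interpolates some of the same points, so it is no higher. Lemma 6 guarantees that one of these candidates reaches the hull, and this can be checked in polynomial time. $\square$

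## B An Extension of Proposition 1

Proposition 1 also gives a multiclass omnipredictor that is itself a generalized linear model with a convex potential. For smooth convex $V$, define the *matching loss*
$$\ell_V(t,y)=\max_{p\in\Delta}\{\langle p,t\rangle-V(p)\}-t_y,\qquad t\in\mathbb R^K .$$

**Corollary 7.** *Let $X\in\mathbb R^d$ with $\mathbb E\|X\|<\infty$, let $\mathcal W$ be a compact convex set of $K\times d$ matrices containing $0$, and let $L>0$. There are $W\in\mathcal W$ and an $L$-Lipschitz link $\sigma$ such that $q=\sigma(WX)$ satisfies*
$$\mathbb E\,\ell_V(\nabla V(q),Y)\le\mathbb E\,\ell_V(W'X,Y)$$
*for every $W'\in\mathcal W$ and every $V$ such that $V-\|\cdot\|^2/(2L)$ is smooth convex.*

*Proof.* Take $\mathcal S=\{x\mapsto Wx:W\in\mathcal W\}$, and let the $a_j$ come from a countable dense subset of $\mathcal W$. The space $C(\Delta;\mathbb R^K)$ is separable, so we may choose the $V_i$ with gradients uniformly dense on $\Delta$ among the gradients of smooth convex functions. By continuity, (4) then holds for every smooth convex function, and (5) holds for every $W'\in\mathcal W$.

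Applying (4) to $V-\|\cdot\|^2/(2L)$ and then using (5) gives
$$\mathbb E\langle e_Y-q,\nabla V(q)\rangle\ \ge\ \frac1L\,\mathbb E\langle e_Y-q,q\rangle\ \ge\ \mathbb E\langle e_Y-q,W'X\rangle .$$
The maximum defining $\ell_V(\nabla V(q),Y)$ is attained at $p=q$, and $p=q$ is feasible in the maximum defining $\ell_V(W'X,Y)$. Therefore
$$\ell_V(\nabla V(q),Y)-\ell_V(W'X,Y)\le\langle e_Y-q,\ W'X-\nabla V(q)\rangle .$$
Taking expectations completes the proof. $\square$
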